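\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\rr}{\mathbb R}
\newcommand{\CF}{\mathcal F}
\newcommand{\CG}{\mathcal G}
\newcommand{\CO}{\mathcal O}
\newcommand{\CP}{\mathcal P}
\newcommand{\CA}{\mathcal A}
\newcommand{\CH}{\mathcal H}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\sg}{\sigma}
\newcommand{\dl}{\delta}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
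\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Control of stochastic heat equations with one or two sensors]{Optimal Control of Stochastic Heat Equations with One or Two Sensors: Exact State Reconstruction and the Price of Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic heat equation on an interval, driven by multiplicative space-time white noise and observed through spatial averages. Suppose that the noise coefficient is Lipschitz and smooth, with polynomially bounded derivatives. If it is analytic and not affine, then the path of a single average, taken against a positive strictly monotone weight, determines the entire solution on any time interval, however short. If it merely has no flat point, as in the parabolic Anderson model, then the first two Fourier modes determine the solution. We deduce that the partially observed optimal cost converges to the fully observed one as the observation noise vanishes. The control may enter all coefficients, and only one control value has to satisfy the above conditions. The observation noise may also drive the state, provided that the sensors can be switched off. For nondegenerate additive noise the situation is the opposite: finitely many averages never determine the state, and in a linear-quadratic problem $d$ of them leave a loss of order at least $d^{-3}$ at every precision.
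\end{abstract}
\maketitle

\section{Introduction}

How much does a controller lose by not seeing the state? This question lies behind the theory of partially observed control; see Fleming \cite{Fle68}, Fleming and Pardoux \cite{FP82}, and Bensoussan \cite{Ben92}. One part of the loss is caused by the noise in the sensors and can be reduced by better instruments. Another part is caused by having too few sensors. For linear time-invariant systems, Kwakernaak and Sivan \cite{KS72} showed that the stationary filtering error can vanish with the observation noise only if there are at least as many sensors as effective noise sources. For nonlinear diffusions in finite dimensions, small observation noise was studied by Picard \cite{Pic86}, Zeitouni and Dembo \cite{ZD88}, and Fleming and Pardoux \cite{FP89}, among others.

For stochastic partial differential equations (SPDEs), partially observed control goes back to Bensoussan and Viot \cite{BV75} and Ahmed \cite{Ahm96}. Recently, Bao, Cao, and Qian \cite{BCQ25} and Cao, Qian, and Yin \cite{CQY25} obtained maximum principles and numerical methods for heat equations observed through finitely many channels. In \cite{CQY25}, the control enters every coefficient and the observation noise also drives the state. These works are motivated by systems that are too large to be monitored. They describe the best use of given sensors, and leave aside the question of how far the resulting cost is from the cost under full observation. When infinitely many Brownian motions drive the state, the linear theory suggests that any finite set of sensors leaves an irreducible loss.

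We prove that this prediction is right for additive noise and wrong for a large class of multiplicative noises. Consider $dx=(\Delta x+b)\,dt+\sg(x)\,dW$ on an interval, with space-time white noise and a smooth Lipschitz coefficient $\sg$ whose derivatives grow at most polynomially. Our first result says that if $\sg$ is analytic and not affine, and the weight $\ph$ is positive and strictly monotone, then the scalar process $y_t=\int\ph(\la)x_t(\la)\,d\la$ generates the filtration of the whole random field. There is no delay, and neither the drift nor the initial state has to be known. Two suitable averages suffice whenever $\sg$ has no flat point. Our second result says that, with such sensors, the price of partial observation tends to zero with the observation noise. It allows controlled diffusion coefficients and nonconvex control domains, and it allows correlated noise if the sensors can be switched off. Our third result is a lower bound for additive noise that holds for every choice and precision of the averages.

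The mechanism is as follows. Put $A=\sg^2$. The quadratic variation of $y$ reveals $\int\ph^2A(x_t)\,d\la$. The covariation of this new process with $y$ reveals $\int\ph^3AA'(x_t)\,d\la$, and one can continue. The use of the quadratic variation as an additional exact observation is known in singular filtering \cite{JL97,CKX09} and in inference from local measurements of SPDEs \cite{JR24}. Iterated brackets were used by Yor \cite{Yor79} and Auerhan and L\'epingle \cite{AL81} to identify the filtrations of quadratic martingales in $\rr^n$. The same algebraic operation appears in the observability theory of gradient systems \cite{CSC05}. Two difficulties arise for SPDEs. First, It\^o's formula for the functionals above has a divergent correction term, so we must show by other means that their covariations exist. Second, no finite number of brackets can suffice, so we must identify the span of all of them. We show that this span is a module over an explicit algebra. This turns reconstruction into a moment problem, whose solution depends only on the affine symmetries of $A$.

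The conclusion resembles the delay embedding theorem of Takens \cite{Tak81} and its extension to PDEs by Robinson \cite{Rob05}. Those theorems concern generic observables of deterministic systems on finite-dimensional invariant sets; see \cite{HBS16,Ohk26} for delay coordinates in the presence of dynamical noise. In our setting the sensor is linear and explicit, and the noise keeps exciting infinitely many directions. We know of no earlier result in which finitely many scalar observations determine the solution of an SPDE driven by space-time white noise.

For a concrete picture, let $x_t$ be the concentration of a substance along a channel, as in the ecological models of \cite{Ahm96,CQY25}, and let an instrument report a weighted total amount. If the size of the random fluctuations depends on the local concentration, then the roughness of the record carries information about where the substance is. Our results identify cases in which this information is complete.

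We now formulate the problem. Let $(\Omega,\CF,\{\CF_t\}_{t\in[0,T]},\PP)$ satisfy the usual conditions. It carries a cylindrical Wiener process $W$ in $L^2(\La)$, where $\La=(0,1)$, and an independent Brownian motion $B$ in $\rr^d$. The state solves
\begin{equation}\label{spde}
dx_t=[\Delta x_t+b(x_t,u_t)]\,dt+\sg(x_t,u_t)\,dW_t+\sum_{j=1}^d g^j(x_t,u_t)\,dB^j_t
\end{equation}
with Dirichlet boundary conditions, where the coefficients act pointwise in space. The control takes values in a nonempty subset $U$ of a separable Banach space. The observations are
\begin{equation}\label{obs}
dY^i_t=a_t\,\psi_i(y^i_t,u_t)\,dt+\dl\,dB^i_t,\qquad y^i_t=\int_\La\ph_i(\la)x_t(\la)\,d\la,\qquad i=1,\dots,d,
\end{equation}
with $Y_0=0$. Here $\dl>0$ is the noise level, and $a_t\in\{0,1\}$ is a switch operated by the controller. The cost is
\begin{equation}\label{cost}
J(u)=\EE\Big[\int_0^TL(x_t,u_t)\,dt+m(x_T)\Big].
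\end{equation}

A control is \emph{admissible} if it is $\CF_t$-progressive and $\sup_t\EE\|u_t\|^p<\infty$ for every $p$. The infimum $V$ of $J$ over admissible controls is the fully observed value. An \emph{elementary feedback} is given by a deterministic partition $0=s_0<\dots<s_N=T$ and a rule that sets $(u_t,a_t)$ on $[s_i,s_{i+1})$ equal to a bounded Borel function of $(Y_s)_{s\le s_i}$. The closed-loop system is then solved one interval after another. Let $V_\dl$ be the infimum of $J$ over elementary feedbacks. Clearly $V_\dl\ge V$, and $V_\dl-V$ is the \emph{price of partial observation}.

Section \ref{sec:ass} contains the assumptions and the main results. Section \ref{sec:cov} computes the covariations of local functionals, and Section \ref{sec:sep} shows that these functionals separate states. Section \ref{sec:con} constructs near-optimal feedbacks. Section \ref{sec:add} treats additive noise and gives examples.

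\section{Notation and assumptions}\label{sec:ass}

Let $H=L^2(\La)$, with inner product $\ip{\cdot,\cdot}$, and let $E$ be the space of continuous functions on $[0,1]$ that vanish at both endpoints. Put $e_k(\la)=\sqrt2\sin k\pi\la$ and $\mu_k=\pi^2k^2$. We write $S_\rho$ for the Dirichlet heat semigroup, $G_\rho$ for its kernel, and $\|\cdot\|_p$ for the norm of $L^p(\Omega\times\La)$. The letter $K$ denotes constants whose values are unimportant. For $1<p<\infty$, $S_\rho$ is a strongly continuous contraction semigroup on $L^p(\Omega\times\La)$, and
\begin{equation}\label{heat}
\|\Delta S_\rho f\|_p\le K\rho^{-1}\|f\|_p,\quad 0\le G_\rho\le K\rho^{-1/2},\quad |\partial_\rho G_\rho|\le K\rho^{-3/2},\quad \int_\La G_\rho(\la,\mu)\,d\mu\le1 .
\end{equation}

Let $\CP$ be the algebra of continuous functions $F(\la,\xi)$ on $[0,1]\times\rr$ that are $C^\infty$ in $\xi$, and whose $\xi$-derivatives of each order are continuous and grow at most polynomially in $\xi$, uniformly in $\la$. A prime denotes $\partial_\xi$. For $x\in E$, we write $F(x)$ for the function $\la\mapsto F(\la,x(\la))$, and we define the \emph{local functional}
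\[
I_F(x)=\int_\La F(\la,x(\la))\,d\la .
\]

\begin{ass}\label{ass:H}\leavevmode
\begin{itemize}
\item[\rm(H1)] The real functions $b(\la,\xi,u)$, $\sg(\xi,u)$, and $g^j(\la,\xi,u)$ are continuous, uniformly Lipschitz in $\xi$, and bounded by $K(1+|\xi|+\|u\|)$.
\item[\rm(H2)] The functions $L:H\times U\to\rr$ and $m:H\to\rr$ are continuous, bounded from below, and of polynomial growth. Each $\psi_i:\rr\times U\to\rr$ is continuous, and $\ph_i\in C[0,1]$.
\item[\rm(H3)] The initial state $x_0$ is $\CF_0$-measurable, and $\EE\|x_0\|_E^p<\infty$ for every $p$.
\end{itemize}
\end{ass}

By the standard theory \cite{Wal86}, each admissible control gives a unique mild solution of \eqref{spde}. It has continuous paths in $E$, and for all $p\ge2$ and $T'>0$,
\begin{equation}\label{reg}
\EE\sup_{t\le T}\|x_t\|_E^p\le K,\qquad \|x_t-x_s\|_p\le K|t-s|^{1/4}\quad(T'\le s,t\le T).
\end{equation}
The constants depend on the control only through its moment bounds.

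The next assumption concerns a single control value $v$, which the controller will use for measuring.

\begin{ass}\label{ass:R}
There is $v\in U$ such that $\sg:=\sg(\cdot,v)$ and $g^j:=g^j(\cdot,\cdot,v)$ belong to $\CP$, each $\psi_i(\cdot,v)$ is strictly increasing, and one of the following conditions holds.
\begin{itemize}
\item[\rm(R1)] The function $\sg$ is real analytic and not affine. The weight $\ph_1$ is positive and strictly monotone on $\La$.
\item[\rm(R2)] The function $\sg$ has no flat point: for each $\xi$ there is $n\ge1$ with $\sg^{(n)}(\xi)\ne0$. Moreover, $d\ge2$, $\ph_1>0$ on $\La$, and $\ph_2/\ph_1$ is strictly monotone on $\La$.
\item[\rm(R3)] We have $g^j(\la,\xi)=w_j(\la)(\xi+c)$ for a constant $c$, where $w=(w_1,\dots,w_d)$ is injective on $\La$. Moreover, $\ph_1\ne0$ almost everywhere.
\end{itemize}
We put $n_0=2$ in case {\rm(R2)}, and $n_0=1$ in the other cases.
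\end{ass}

For instance, (R1) holds with $\ph_1(\la)=\la$ and either $\sg(\xi)=\sqrt{1+\xi^2}$ or $\sg(\xi)=1+\gamma\sin\xi$, $\gamma\neq0$. Condition (R2) holds with $\ph_1=e_1$, $\ph_2=e_2$, and any nonconstant analytic $\sg$, including $\sg(\xi)=\xi$. In (R3) the white noise may be additive, and the information comes from the correlated noise alone.

\subsection{Main results}

A Borel set $O\subset[0,T]$ is called \emph{thick} if it meets every nondegenerate subinterval in a set of positive measure. It is classical that there are thick sets whose complement is also thick.

\begin{thm}[Exact reconstruction]\label{thm:rec}
Let Assumptions \ref{ass:H} and \ref{ass:R} hold, let $0\le T_0<T_1\le T$, and let $O$ be thick. Let $u$ be an admissible control such that
\begin{equation}\label{frozen}
\sg(\cdot,u_t)=\sg(\cdot,v),\qquad g^j(\cdot,\cdot,u_t)=g^j(\cdot,\cdot,v)\qquad\text{for a.e. }t\in[T_0,T_1],\ \text{a.s.}
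\end{equation}
Let $\CG$ be the completed $\sigma$-field generated by
\[
y^i_t\quad(i\le n_0)\qquad\text{and}\qquad \widetilde B_t=\int_{T_0}^t\one_O(s)\,dB_s,\qquad t\in[T_0,T_1].
\]
Then $x_t$ is $\CG$-measurable for every $t\in[T_0,T_1]$. If $g(\cdot,\cdot,v)=0$, then $\widetilde B$ may be omitted from the definition of $\CG$.
\end{thm}

In particular, suppose that $g=0$, that $\sg$ is not controlled, and that (R1) holds. Then, up to null sets,
\[
\sigma\big(\ip{x_s,\ph_1}:s\le t\big)=\sigma\big(x_s(\la):s\le t,\ \la\in\La\big)\qquad\text{for every }t>0.
\]
The reconstruction formulas involve neither $b$ nor the law of $x_0$.

\begin{thm}[Vanishing price of partial observation]\label{thm:con}
Under Assumptions \ref{ass:H} and \ref{ass:R},
\[
\lim_{\dl\to0}V_\dl=V .
\]
If $g(\cdot,\cdot,v)=0$, this remains true when the sensors are required to stay on, that is, $a\equiv1$.
\end{thm}

Theorem \ref{thm:rec} also has a consequence at a fixed noise level, when the amplitude of the observation noise depends on the measured quantity. No switch is needed in this case.

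\begin{cor}\label{cor:fixed}
Let Assumptions \ref{ass:H} and \ref{ass:R} hold, and let $u\equiv v$. Replace \eqref{obs} by
$dY^i_t=\psi_i(y^i_t,v)\,dt+\nu_i(y^i_t)\,dB^i_t$, $i\le d$,
where each $\nu_i$ is continuous, positive, and strictly monotone. Then for every $t>0$, the conditional law of $x_t$ given $(Y_s)_{s\le t}$ is a Dirac mass.
\end{cor}

Some dependence of the noise on the state is needed for these conclusions. Write $\CF^Y_t=\sigma(Y_s:s\le t)$.

\begin{thm}[Additive noise]\label{thm:add}
Let Assumption \ref{ass:H} hold. Suppose that $\sg$ and $g$ do not depend on $\xi$, and that $|\sg|\ge\sg_0>0$. Let $K_b$ be the Lipschitz constant of $b$. The following statements hold for every $d\ge1$, all sensors $(\ph_i,\psi_i)$, and every $\dl>0$.
\begin{itemize}
\item[\rm(i)] For every elementary feedback and every $t\in(0,T]$,
\[
\EE\big\|x_t-\EE[x_t\mid\CF^Y_t]\big\|_H^2\ge\frac{\sg_0^2\,d}{(2+K_b)^2}\min\Big\{t,\frac1{4\pi^2d^2}\Big\}.
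\]
\item[\rm(ii)] Let $U=C[0,1]$, $b=u(\la)$, $\sg=\sg_0$, $g=0$, and
\begin{equation}\label{lq}
L(x,u)=\tfrac12\big(\|x\|_H^2+\|u\|_H^2\big),\qquad m(x)=\tfrac12\|x\|_H^2 .
\end{equation}
Then $V_\dl-V\ge c_T\,\sg_0^2\,d^{-3}$, where $c_T>0$ depends only on $T$.
\end{itemize}
\end{thm}

\section{Covariations of local functionals}\label{sec:cov}

In this section the hypotheses of Theorem \ref{thm:rec} are in force. Put $A=\sg^2$ and define, for $F,G\in\CP$,
\begin{equation}\label{ops}
F*G=A\,F'G',\qquad X_jF=g^jF'.
\end{equation}
Both functions belong to $\CP$.

\subsection{Decomposition of a local functional}

A formal application of It\^o's formula to $I_F(x_t)$ produces an infinite correction term. It also suggests the martingale part
\[
M^F_t=\int_{T_0}^t\ip{\sg(x_r)F'(x_r),dW_r}+\sum_j\int_{T_0}^tI_{X_jF}(x_r)\,dB^j_r .
\]
The next lemma shows that the remainder has zero quadratic variation. Its proof starts from the mild It\^o formula of Da Prato, Jentzen, and R\"ockner \cite{DJR19}, which we derive in the form needed here.

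\begin{lem}\label{lem:dir}
Let $F\in\CP$, $N_t=I_F(x_t)-M^F_t$, and $T'\in(T_0,T_1)$. Then $\EE|N_{s+\tau}-N_s|^2=o(\tau)$ as $\tau\downarrow0$, uniformly over $T'\le s<s+\tau\le T_1$.
\end{lem}

\begin{proof}
Shift time so that $T_0=0$. Write $\beta_r=b(x_r,u_r)$ and $g^j_r=g^j(x_r)$. By \eqref{reg}, for any $Q\in\CP$ the fields $\beta_r$ and $Q(S_\rho x_r)$ are bounded in every norm $\|\cdot\|_p$, uniformly in $\rho$ and $r$. We use this fact with H\"older's inequality throughout. For a predictable field $f$, put
\[
d\Sigma_r[f]=\ip{\sg(x_r)f,dW_r}+\sum_j\ip{g^j_r,f}\,dB^j_r .
\]
The It\^o isometry gives
\begin{equation}\label{iso}
\EE\Big|\int d\Sigma_r[f_r]\Big|^2\le K\int\|f_r\|_4^2\,dr .
\end{equation}

Fix $t$ and $\la$. By the mild formulation, $r\mapsto S_{t-r}x_r(\la)$ is a real semimartingale on $[0,t]$, with differential
$S_{t-r}\beta_r(\la)\,dr+d\Sigma_r[G_{t-r}(\la,\cdot)]$.
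Apply the scalar It\^o formula with $F(\la,\cdot)$, integrate over $\la$, and use the stochastic Fubini theorem. This gives
\begin{equation}\label{mild}
I_F(x_t)=I_F(S_tx_0)+\int_0^td\Sigma_r[\zeta(t-r,r)]+\int_0^t(D_1+D_2)(t-r,r)\,dr,
\end{equation}
where
\begin{align*}
\zeta(\rho,r)&=S_\rho\big[F'(S_\rho x_r)\big],\\
D_1(\rho,r)&=\ip{F'(S_\rho x_r),S_\rho\beta_r}+\frac12\sum_j\ip{F''(S_\rho x_r),(S_\rho g^j_r)^2},\\
D_2(\rho,r)&=\frac12\int_\La\int_\La F''(\la,S_\rho x_r(\la))\,G_\rho(\la,\mu)^2A(x_r(\mu))\,d\mu\,d\la .
\end{align*}
Note that $M^F_t=\int_0^td\Sigma_r[\zeta(0,r)]$. Let $t=s+\tau$ with $s\ge T'$. We estimate the contributions to $N_t-N_s$ one at a time. By \eqref{heat}, the first term of \eqref{mild} contributes $O(\tau)$ in $L^2(\Omega)$.

\emph{The stochastic integral.} Put
\[
\omega(\rho)=\sup_{\rho'\le\rho}\,\sup_r\|\zeta(\rho',r)-\zeta(0,r)\|_4 .
\]
The maps $r\mapsto x_r$ and $r\mapsto F'(x_r)$ are continuous into $L^8(\Omega\times\La)$, so their ranges are compact. As $\rho\to0$, $S_\rho$ tends to the identity uniformly on compact sets. Hence $\omega(\rho)\to0$. In addition, \eqref{heat} gives $\|\partial_\rho\zeta\|_4\le K/\rho$. The contribution to $N_t-N_s$ is
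\[
\int_s^td\Sigma_r[\zeta(t-r,r)-\zeta(0,r)]+\int_0^sd\Sigma_r[\zeta(t-r,r)-\zeta(s-r,r)].
\]
Fix $R\ge1$, and split the second integral according to whether $s-r\le R\tau$. By \eqref{iso}, the second moment of the sum is at most
\[
K\Big(R\tau\,\omega\big((R+1)\tau\big)^2+\int_{R\tau}^\infty\frac{\tau^2}{\rho^2}\,d\rho\Big)=K\tau\Big(R\,\omega\big((R+1)\tau\big)^2+\frac1R\Big).
\]
Letting first $\tau\to0$ and then $R\to\infty$ shows that it is $o(\tau)$.

\emph{The term $D_1$.} We have $\|D_1\|_2\le K$ and $\|\partial_\rho D_1\|_2\le K/\rho$. The contribution is therefore bounded in $L^2(\Omega)$ by
\[
K\tau+K\int_0^s\log(1+\tau/\rho)\,d\rho=O(\tau|\log\tau|).
\]

\emph{The term $D_2$.} By \eqref{heat} and the Schur test, the integral operators with kernels $G_\rho^2$ and $\partial_\rho(G_\rho^2)$ have $L^p$ norms at most $K\rho^{-1/2}$ and $K\rho^{-3/2}$, respectively. Together with \eqref{reg}, this yields
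\[
\|D_2\|_2\le K\rho^{-1/2},\qquad\|\partial_\rho D_2\|_2\le K\rho^{-3/2},\qquad\|D_2(\rho,r)-D_2(\rho,r')\|_2\le K\rho^{-1/2}|r-r'|^{1/4},
\]
where the last bound holds for $r,r'\ge T'/2$. Let $\theta=\tau^{3/4}$, and take $\tau$ so small that $\theta<T'/2$. The contribution of $D_2$ equals
\begin{multline*}
\int_0^\theta[D_2(\rho,t-\rho)-D_2(\rho,s-\rho)]\,d\rho+\int_{s-\theta}^{t-\theta}D_2(t-r,r)\,dr\\
+\int_0^{s-\theta}[D_2(t-r,r)-D_2(s-r,r)]\,dr .
\end{multline*}
Its $L^2(\Omega)$ norm is at most $K(\theta^{1/2}\tau^{1/4}+\tau\theta^{-1/2})=2K\tau^{5/8}$.

Thus every contribution is $o(\tau^{1/2})$ in $L^2(\Omega)$, uniformly in $s$.
\end{proof}

\subsection{The observation space}

Let $\CO$ be the smallest linear subspace of $\CP$ that contains the functions $\ph_i(\la)\xi$, $i\le n_0$, and is closed under the operations \eqref{ops}. It is spanned by countably many functions.

\begin{prop}\label{prop:vis}
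For every $F\in\CO$ and $t\in[T_0,T_1]$, the random variable $I_F(x_t)$ is $\CG$-measurable.
\end{prop}

\begin{proof}
Call $F\in\CP$ \emph{visible} if $I_F(x_t)$ is $\CG$-measurable for all $t\in[T_0,T_1]$. The visible functions form a vector space that contains $\ph_i\xi$ for $i\le n_0$. We show that this space is closed under \eqref{ops}.

For $T_0<s<t\le T_1$, let $[Z,Z']_s^t$ denote the limit in probability of the sums of products of increments of $Z$ and $Z'$, along uniform partitions of $[s,t]$. By Lemma \ref{lem:dir}, the sums of squared increments of $N$ tend to zero in $L^1$. By the Cauchy--Schwarz inequality, we may therefore replace $I_F(x)$ by $M^F$ when computing these limits. Consequently,
\begin{align}
[I_F(x),\widetilde B^j]_s^t&=\int_s^t\one_O(r)\,I_{X_jF}(x_r)\,dr,\label{cov1}\\
[I_F(x),I_G(x)]_s^t&=\int_s^t\Big(I_{F*G}(x_r)+\sum_jI_{X_jF}(x_r)\,I_{X_jG}(x_r)\Big)dr .\label{cov2}
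\end{align}
If $F$ and $G$ are visible, both left sides are $\CG$-measurable. All local functionals are continuous along the path. Divide \eqref{cov1} by $|O\cap[s,t]|>0$ and let $s\uparrow t$. This shows that $I_{X_jF}(x_t)$ is $\CG$-measurable for $t>T_0$, and then also for $t=T_0$ by continuity. So $X_jF$ is visible, and likewise $X_jG$. Differentiating \eqref{cov2} in $t$ now shows that $F*G$ is visible. If $g=0$, then $X_jF=0$ and \eqref{cov1} is not needed.
\end{proof}

\section{Separation of states}\label{sec:sep}

We now prove the following deterministic statement.

\begin{prop}\label{prop:sep}
Let Assumptions \ref{ass:H} and \ref{ass:R} hold. If $x,\tilde x\in E$ satisfy $I_F(x)=I_F(\tilde x)$ for all $F\in\CO$, then $x=\tilde x$.
\end{prop}

\subsection{A module structure}

The space $\CO$ need not be closed under pointwise products, so the Stone--Weierstrass theorem does not apply to it directly. The next lemma supplies the products that we need. Let $\CO_*\subset\CO$ be the span of all $F*G$ with $F,G\in\CO$. Put
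\[
\CH F=2AF''+A'F',
\]
and let $\CA$ be the algebra generated by $1$ and $\{\CH F:F\in\CO\}$.

\begin{lem}\label{lem:mod}
We have $\CA\,\CO_*\subset\CO_*$. Moreover, for every $\ph$ in the span of $\{\ph_i:i\le n_0\}$ and every $n\ge1$,
\[
J_n^\ph:=\ph^nA^{n-1}A^{(n)}\in\CA .
\]
\end{lem}

\begin{proof}
For $F,G,Q\in\CO$, we have
\[
G*(F*Q)=AA'F'G'Q'+A^2F''G'Q'+A^2F'G'Q''.
\]
Permuting the three functions and combining the results, we obtain
\begin{equation}\label{hess}
G*(F*Q)+Q*(F*G)-F*(G*Q)=(\CH F)\,(G*Q).
\end{equation}
This is the familiar expression of a Hessian through the carr\'e du champ; see \cite{BGL14}. The left side lies in $\CO_*$. Hence multiplication by $\CH F$ preserves $\CO_*$, which proves the first claim.

Write $J_n=J_n^\ph$ and $D=\ph A\,\partial_\xi$. Direct differentiation gives
\begin{equation}\label{DJ}
DJ_n=J_{n+1}+(n-1)J_1J_n .
\end{equation}
Define $F_0=\ph\xi$ and $F_{n+1}=F_0*F_n$, so that $F_n\in\CO$. Define also $P_0=1$ and $P_{n+1}=J_1P_n+DP_n$. We claim that $F_n'=\ph P_n$. This is clear for $n=0$. If it holds for $n$, then $F_{n+1}=\ph^2AP_n$, and so $F_{n+1}'=\ph(J_1P_n+DP_n)=\ph P_{n+1}$. It follows that
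\[
\CH F_n=2DP_n+J_1P_n=2P_{n+1}-J_1P_n .
\]
Since $P_1=J_1=\CH F_0$, induction gives $P_n\in\CA$ for all $n$. By \eqref{DJ}, for $n\ge1$ the difference $P_n-J_n$ is a polynomial in $J_1,\dots,J_{n-1}$. A second induction gives $J_n\in\CA$.
\end{proof}

\subsection{Recovering the position}

In case (R1), define $\Theta=(J_n^{\ph_1})_{n\ge1}$. In case (R2), define
\[
\Theta=(J_n^{\ph_1},\widetilde J_n)_{n\ge1},\qquad\widetilde J_n=\ph_2\,\ph_1^{n-1}A^{n-1}A^{(n)} .
\]
The function $n\widetilde J_n$ is the coefficient of $\theta$ in the polynomial $\theta\mapsto J_n^{\ph_1+\theta\ph_2}$, which takes values in $\CA$. In both cases, therefore, $\Theta$ is a continuous map from $[0,1]\times\rr$ to a countable product of lines, and all its coordinates lie in $\CA$.

In both cases $\sg$ has no flat point, and hence neither has $A$. Indeed, suppose that $\sg(\xi+s)=\sg(\xi)+\gamma s^n+o(s^n)$ with $\gamma\ne0$. Then the leading term of $A(\xi+s)-A(\xi)$ is $2\sg(\xi)\gamma s^n$ if $\sg(\xi)\neq0$, and $\gamma^2s^{2n}$ otherwise.

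\begin{lem}\label{lem:pos}
Assume {\rm(R1)} or {\rm(R2)}. Let $\la,\tilde\la\in\La$, $A(\xi)>0$, and $A(\tilde\xi)>0$. If $\Theta(\la,\xi)=\Theta(\tilde\la,\tilde\xi)$, then $\la=\tilde\la$.
\end{lem}

\begin{proof}
Under (R2), choose $n\ge1$ with $A^{(n)}(\xi)\ne0$. Then $J_n^{\ph_1}$ is nonzero at both points, and $\widetilde J_n/J_n^{\ph_1}=\ph_2/\ph_1$ takes the same value at $\la$ and $\tilde\la$. Strict monotonicity gives $\la=\tilde\la$.

Under (R1), put $q=\ph_1(\la)A(\xi)>0$ and $\tilde q=\ph_1(\tilde\la)A(\tilde\xi)>0$. For small $s$,
\[
\frac{A(\xi+qs)}{A(\xi)}=1+\sum_{n\ge1}J_n^{\ph_1}(\la,\xi)\frac{s^n}{n!},
\]
and the same formula holds at $(\tilde\la,\tilde\xi)$. By analyticity,
\begin{equation}\label{sym}
A(\alpha z+z_1)=kA(z)\quad\text{for all }z\in\rr,\qquad\text{where }\alpha=\frac{\tilde q}q,\quad k=\frac{A(\tilde\xi)}{A(\xi)},\quad z_1=\tilde\xi-\alpha\xi .
\end{equation}

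Suppose that $\alpha\ne1$. Expand \eqref{sym} around the fixed point $z_0$ of $z\mapsto\alpha z+z_1$. The $n$th Taylor coefficient of $A$ vanishes unless $\alpha^n=k$. Since $\alpha>0$, this happens for at most one $n$, so $A(z)$ is a constant multiple of $(z-z_0)^n$. As $A$ is nonnegative and has at most quadratic growth, $n\in\{0,2\}$. Then the analytic function $\sg$ is affine, contrary to (R1).

Hence $\alpha=1$. Now $A(\xi+lz_1)=k^lA(\xi)$ for every integer $l$, and quadratic growth forces $k=1$. Finally, $\ph_1(\tilde\la)/\ph_1(\la)=\alpha/k=1$, so $\la=\tilde\la$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
Consider first (R3). We have $X_{j_1}\cdots X_{j_n}(\ph_1\xi)=\ph_1w_{j_1}\cdots w_{j_n}(\xi+c)$ for $n\ge1$. Hence
\[
\int_\La P(w)\,\ph_1\,(x-\tilde x)\,d\la=0\qquad\text{for every polynomial }P .
\]
The image of the signed measure $\ph_1(x-\tilde x)\,d\la$ under $w$ is therefore zero. Since $w$ is continuous and injective on $\La$, this measure gives zero mass to every compact subinterval of $\La$. Thus $x=\tilde x$.

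Now assume (R1) or (R2). Let $\pi_x$ be the image of the finite positive measure $\ph_1^2A(x)\,d\la$ under the map $\la\mapsto\Theta(\la,x(\la))$. Define $\pi_{\tilde x}$ in the same way. We have $\ph_1^2A=(\ph_1\xi)*(\ph_1\xi)\in\CO_*$. By Lemma \ref{lem:mod}, $P(\Theta)\,\ph_1^2A\in\CO$ for every polynomial $P$ in finitely many coordinates. So $\pi_x$ and $\pi_{\tilde x}$ have the same moments. Both are carried by a product of compact intervals, and the Stone--Weierstrass theorem gives
\[
\pi_x=\pi_{\tilde x}.
\]

For a compact interval $C\subset\La$, put $Z_C=\{\Theta(\la,\xi):\la\in C,\ A(\xi)>0\}$. This set is $\sigma$-compact, hence Borel. By Lemma \ref{lem:pos},
\[
\int_C\ph_1^2A(x)\,d\la=\pi_x(Z_C)=\pi_{\tilde x}(Z_C)=\int_C\ph_1^2A(\tilde x)\,d\la .
\]
Hence $A(x)=A(\tilde x)$ on $\La$. Let $\La_+\subset\La$ be the open set on which this function is positive. The $\sigma$-compact set $\{\Theta(\la,\tilde x(\la)):\la\in\La_+\}$ carries $\pi_{\tilde x}$, and therefore it carries $\pi_x$. By Lemma \ref{lem:pos} again, $\Theta(\la,x(\la))=\Theta(\la,\tilde x(\la))$ for almost every $\la\in\La_+$. Dividing the $n$th coordinate by $\ph_1^nA^{n-1}$ and using continuity, we get
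\begin{equation}\label{jets}
A^{(n)}(x(\la))=A^{(n)}(\tilde x(\la))\qquad\text{for all }n\ge0\text{ and }\la\in\La_+ .
\end{equation}

The set $\{x=\tilde x\}$ is closed in $[0,1]$ and contains both endpoints. We show that it is open. Let $x(\la_0)=\tilde x(\la_0)=\xi_0$, and choose $n\ge1$ with $A^{(n)}(\xi_0)\ne0$. There is a neighborhood of $\xi_0$ on which $A^{(n-1)}$ is injective and $A$ has no zero except possibly $\xi_0$. For $\la\in\La$ near $\la_0$, both $x(\la)$ and $\tilde x(\la)$ lie in this neighborhood. If $\la\in\La_+$, they are equal by \eqref{jets}. Otherwise both are zeros of $A$, so both equal $\xi_0$. By connectedness, $x=\tilde x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rec}}

Let $(Q_k)_{k\ge1}$ span $\CO$. The map $x\mapsto(I_{Q_k}(x))_{k\ge1}$ is continuous on the Polish space $E$, and it is injective by Proposition \ref{prop:sep}. By the Lusin--Souslin theorem \cite[Theorem 15.1]{Kec95}, its range and its inverse are Borel. So $x_t$ is a Borel function of the variables $I_{Q_k}(x_t)$. These are $\CG$-measurable by Proposition \ref{prop:vis}. \qed

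\begin{proof}[Proof of Corollary \ref{cor:fixed}]
The quadratic variation of $Y^i$ is $\int\nu_i(y^i_s)^2\,ds$. Hence $(Y_s)_{s\le t}$ determines $(y^i_s)_{s\le t}$ for every $i$. It then determines
\[
B^i_s=\int_0^s\nu_i(y^i_r)^{-1}\big(dY^i_r-\psi_i(y^i_r,v)\,dr\big),\qquad s\le t .
\]
Apply Theorem \ref{thm:rec} on $[0,t]$ with $O=[0,T]$.
\end{proof}

\section{Near-optimal control from the sensors}\label{sec:con}

The controller will apply $v$ during short windows, reconstruct the state at the end of each window, and then act as if fully informed. Small changes in the control can make the law of the state singular, so we cannot rely on stability of the reconstruction map. We use finitely many control values instead. The implemented control then agrees exactly with the ideal one on an event of high probability.

\subsection{Reduction to a probing feedback}

\begin{lem}\label{lem:probe}
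For every $\eta>0$, there are a finite set $U_0\subset U$ containing $v$, a grid $0=t_0<\dots<t_n=T$, a number $\e>0$ smaller than every grid step, and Borel maps $\alpha_k:E\to U_0$ with the following property. The state feedback
\[
u^*_t=\begin{cases}\alpha_k(x^*_{t_k}),&t\in[t_k,t_{k+1}-\e),\quad1\le k<n,\\ v,&\text{otherwise},\end{cases}
\]
whose state is denoted by $x^*$, satisfies $J(u^*)\le V+\eta$.
\end{lem}

\begin{proof}
We first note a continuity property. Let $u^l\to u$ in $dt\otimes d\PP$-measure, with uniformly bounded moments, and let $x^l$ and $x$ be the states. The operator $k\mapsto S_\rho(fk)$ has squared Hilbert--Schmidt norm at most $K\rho^{-1/2}\|f\|_H^2$. Hence $\kappa_l(t)=\EE\|x^l_t-x_t\|_H^2$ satisfies
\[
\kappa_l(t)\le K\int_0^t(t-s)^{-1/2}\big(\kappa_l(s)+r_l(s)\big)\,ds,
\]
where $r_l(s)$ is the sum of $\EE\|f(x_s,u^l_s)-f(x_s,u_s)\|_H^2$ over $f=b,\sg,g^1,\dots,g^d$. The functions $r_l$ are uniformly bounded, and they tend to zero in $L^1(0,T)$ by uniform integrability. The singular Gronwall inequality gives $\sup_t\kappa_l(t)\to0$. By (H2) and \eqref{reg}, $J(u^l)\to J(u)$.

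Take an admissible control with cost less than $V+\eta$. We modify it several times, keeping this strict inequality by the continuity just proved. First replace it by $v$ wherever its norm is large. Next approximate it by an adapted control that takes values in a finite set $U_0\ni v$ and is constant on the cells of a deterministic grid; see \cite[Lemma 3.2.6]{Kry80}. Refine the grid so that $t_1$ is small. Finally, replace the control by $v$ on $[0,t_1)$ and on the windows $[t_k-\e,t_k)$, with $\e$ small.

Controls of the resulting form choose an $\CF_{t_k}$-measurable element of $U_0$ at each time $t_k$, $1\le k<n$. By the Markov property, minimizing $J$ over them is a finite-horizon Markov decision problem with state space $E$ and finitely many actions. Backward induction gives Borel minimizers $\alpha_k$. The associated feedback costs no more than our modified control.
\end{proof}

\subsection{Proof of Theorem \ref{thm:con}}

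Fix $\eta>0$ and the feedback $u^*$ of Lemma \ref{lem:probe}. Choose $O$ so that both $O$ and $O^c$ are thick. Write $h(x)=(\psi_i(\ip{x,\ph_i},v))_{i\le d}$. For $1\le k<n$, define the continuous random path
\[
Z^k_t=\Big(\int_{t_k-\e}^t\one_{O^c}(s)\,h(x^*_s)\,ds,\ \int_{t_k-\e}^t\one_O(s)\,dB_s\Big),\qquad t\in[t_k-\e,t_k].
\]
Since $O^c$ is thick, the first component determines the continuous path $h(x^*)$ on this window. Since $\psi_i(\cdot,v)$ is injective, it also determines the averages $\ip{x^*,\ph_i}$ there. By Theorem \ref{thm:rec}, there is a Borel map $\Psi_k$ with values in $U_0$ such that
\[
\alpha_k(x^*_{t_k})=\Psi_k(Z^k)\qquad\text{a.s.}
\]

Fix $\eta'>0$. By inner regularity, there are compact sets $C_{k,z}\subset\Psi_k^{-1}(z)$, $z\in U_0$, such that
\[
\PP\Big(Z^k\in\bigcup_{z}C_{k,z}\text{ for all }k\Big)\ge1-\eta'.
\]
For each $k$ these sets are disjoint. Choose $\varrho>0$ so that their mutual distances in the supremum norm exceed $2\varrho$. Let $\widehat\Psi_k$ equal $z$ on the open $\varrho$-neighborhood of $C_{k,z}$, and $v$ elsewhere.

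For a deterministic step function $a:[0,T]\to\{0,1\}$, put
\[
\widetilde Z^k_t=\Big(\int_{t_k-\e}^ta_s\,h(x^*_s)\,ds+\dl\int_{t_k-\e}^ta_s\,dB_s,\ \int_{t_k-\e}^t(1-a_s)\,dB_s\Big).
\]
By Doob's inequality, $\|\widetilde Z^k-Z^k\|_\infty\to0$ in probability as $\dl+\int_0^T|a-\one_{O^c}|\,ds\to0$. We can therefore fix $a$ and $\dl_0>0$ so that, for $\dl<\dl_0$, the event
\[
\Omega_0=\Big\{Z^k\in\bigcup_zC_{k,z}\ \text{ and }\ \|\widetilde Z^k-Z^k\|_\infty<\varrho\ \text{ for all }k\Big\}
\]
has probability at least $1-2\eta'$. On $\Omega_0$, we have $\widehat\Psi_k(\widetilde Z^k)=\alpha_k(x^*_{t_k})$ almost surely.

Now define an elementary feedback $u$, with state $x$, as follows. Operate the switch according to $a$. At time $t_k$, form the path
\[
\widehat Z^k_t=\Big(\int_{t_k-\e}^ta_s\,dY_s,\ \dl^{-1}\int_{t_k-\e}^t(1-a_s)\,dY_s\Big),\qquad t\in[t_k-\e,t_k].
\]
This is a Borel function of the observed path, because $a$ is a step function. Apply $\widehat\Psi_k(\widehat Z^k)$ on $[t_k,t_{k+1}-\e)$, and apply $v$ at all other times.

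By pathwise uniqueness, $x=x^*$ up to the first grid time at which $u$ and $u^*$ differ. If they agree before $t_k$, then \eqref{obs} gives $\widehat Z^k=\widetilde Z^k$, and so on $\Omega_0$ they also agree at $t_k$. By induction, $(x,u)=(x^*,u^*)$ almost surely on $\Omega_0$. Both controls take values in $U_0$. Hence \eqref{reg}, (H2), and the Cauchy--Schwarz inequality give
\[
|J(u)-J(u^*)|\le K\sqrt{\eta'},
\]
with $K$ independent of $\eta'$, $a$, and $\dl$. Thus $\limsup_{\dl\to0}V_\dl\le V+\eta+K\sqrt{\eta'}$. Let $\eta'\to0$ and then $\eta\to0$. Since $V_\dl\ge V$, the limit exists and equals $V$.

If $g(\cdot,\cdot,v)=0$, drop the second components of $Z^k$, $\widetilde Z^k$, and $\widehat Z^k$, and repeat the argument with $O=\emptyset$ and $a\equiv1$. \qed

\begin{rem}
In \cite{CQY25}, the normalized observation is a Brownian motion under a reference measure, and all controls adapted to it with finite moments are allowed. For bounded $\psi_i$, Theorem \ref{thm:con} also holds in that formulation. Indeed, elementary feedbacks have the same cost there, and every control of that formulation is admissible in our sense on some stochastic basis. By Lemma \ref{lem:probe}, $V$ is an infimum of costs of state feedbacks, so it does not depend on the basis. The value in the reference-measure formulation therefore lies between $V$ and $V_\dl$.
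\end{rem}

\section{Additive noise and examples}\label{sec:add}

We prove Theorem \ref{thm:add} by shifting the state in directions that the sensors cannot see. The last step of the following lemma is the Chapman--Robbins argument \cite{CR51}. Put
\[
\tau_t=\min\{t,1/\mu_{2d}\},\qquad\mathcal N=\{\vartheta\in\operatorname{span}(e_1,\dots,e_{2d}):\ip{\vartheta,\ph_i}=0\text{ for all }i\le d\}.
\]
Then $\dim\mathcal N\ge d$.

\begin{lem}\label{lem:cr}
Under the hypotheses of Theorem \ref{thm:add}, fix an elementary feedback and $t\in(0,T]$. For every unit vector $\vartheta\in\mathcal N$, every $k\in H$, and every $\CF^Y_t$-measurable real random variable $R$,
\[
\EE|\ip{x_t,k}-R|^2\ge\frac{\sg_0^2\,\tau_t}{(2+K_b)^2}\,\ip{\vartheta,k}^2 .
\]
\end{lem}

\begin{proof}
For $s\le t$ and $\theta>0$, put $f(s)=(1-(t-s)/\tau_t)^+$ and $x^\theta_s=x_s+\theta f(s)\vartheta$. Then $x^\theta_0=x_0$, and $x^\theta$ has the same sensor averages as $x$. So $(x^\theta,Y,u,a)$ solves the same closed-loop system on $[0,t]$, with $W$ replaced by $W^\theta=W+\int_0^\cdot\kappa_s\,ds$, where
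\[
\kappa_s=\sg(u_s)^{-1}\big[\theta f'(s)\vartheta-\theta f(s)\Delta\vartheta+b(x_s,u_s)-b(x^\theta_s,u_s)\big].
\]
This process vanishes before time $t-\tau_t$. Since $\|\Delta\vartheta\|_H\le\mu_{2d}\le1/\tau_t$ and $\tau_t\le1$,
\[
\int_0^t\|\kappa_s\|_H^2\,ds\le\theta^2\Gamma,\qquad\Gamma:=\frac{(2+K_b)^2}{\sg_0^2\,\tau_t}.
\]
Let $\mathcal E=\exp(-\int_0^t\ip{\kappa_s,dW_s}-\frac12\int_0^t\|\kappa_s\|_H^2\,ds)$. Then $\EE\mathcal E=1$ and $\EE(1-\mathcal E)^2\le e^{\theta^2\Gamma}-1$. By Girsanov's theorem and uniqueness in law, the law of $(x^\theta,Y)$ under $\mathcal E\cdot\PP$ equals the law of $(x,Y)$ under $\PP$.

Put $Z=\ip{x_t,k}-R$. We may assume that $\EE Z^2<\infty$. The equality of laws gives $\EE[\mathcal E(Z+\theta\ip{\vartheta,k})]=\EE Z$. Hence
\[
\theta^2\ip{\vartheta,k}^2=\big(\EE[(1-\mathcal E)Z]\big)^2\le(e^{\theta^2\Gamma}-1)\,\EE Z^2 .
\]
Divide by $\theta^2$ and let $\theta\to0$.
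\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:add}]
Let $\vartheta_1,\dots,\vartheta_d\in\mathcal N$ be orthonormal. For (i), apply Lemma \ref{lem:cr} with $\vartheta=k=\vartheta_i$ and sum over $i$.

For (ii), let $\Pi_k$ solve the Riccati equation $-\dot\Pi_k=1-2\mu_k\Pi_k-\Pi_k^2$ with $\Pi_k(T)=1$. Then $0<\Pi_k\le1$, and comparison gives
\begin{equation}\label{ric}
e^{-2\mu_k(T-t)}\le\Pi_k(t)\le e^{-2\mu_k(T-t)}+\frac1{2\mu_k}.
\end{equation}
Define $\Pi_te_k=\Pi_k(t)e_k$. Apply It\^o's formula to $\Pi_k(t)\ip{x_t,e_k}^2$ and sum over $k$. For every admissible control, this gives
\begin{equation}\label{square}
J(u)=V_0+\frac12\,\EE\int_0^T\|u_t+\Pi_tx_t\|_H^2\,dt,
\end{equation}
where the constant $V_0$ does not depend on $u$. Under the admissible feedback
\begin{equation}\label{trunc}
u_t=-\sum_{k\le n}\Pi_k(t)\ip{x_t,e_k}e_k,
\end{equation}
the modes $k>n$ are uncontrolled, so the integral in \eqref{square} tends to zero as $n\to\infty$. Hence $V_0=V$.

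Now take any elementary feedback. Apply Lemma \ref{lem:cr} with $\vartheta=\vartheta_i$, $k=\Pi_t\vartheta_i$, and $R=-\ip{u_t,\vartheta_i}$. Here $K_b=0$, and $\ip{\vartheta_i,\Pi_t\vartheta_i}\ge e^{-2\mu_{2d}(T-t)}$ by \eqref{ric}. With $\tau=\min\{T/2,1/\mu_{2d}\}$, we obtain
\[
J(u)-V\ge\frac{\sg_0^2\,d}8\int_{T-\tau}^T\tau_t\,e^{-4\mu_{2d}(T-t)}\,dt\ge\frac{\sg_0^2\,d\,\tau^2}{8e^4}.
\]
Since $\tau\ge d^{-2}\min\{T/2,1/(4\pi^2)\}$, the claim follows.
\end{proof}

The order $d^{-3}$ is attained by exact readings of the first $d$ modes. Indeed, if $x_0=0$, then \eqref{ric} and \eqref{square} show that the feedback \eqref{trunc} with $n=d$ costs at most $V+K\sum_{k>d}\mu_k^{-2}\le V+Kd^{-3}$.

\begin{exm}[Correlated multiplicative noise]
Let $U=C[0,1]$, $d\ge2$, and $\sg_0>0$. Consider the cost \eqref{lq} and the system
\begin{align*}
dx_t&=(\Delta x_t+u_t)\,dt+\sg_0\,dW_t+\gamma\sum_{j=1}^d(x_t+1)e_j\,dB^j_t,\\
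dY^i_t&=a_t\arctan\ip{x_t+u_t,\ph_i}\,dt+\dl\,dB^i_t,
\end{align*}
where $\ph_1\ne0$ almost everywhere. Apart from the switch, the noise level, and the length of the interval, this has the form of the numerical example in \cite{CQY25}. The pair $(e_1,e_2)$ is injective on $\La$, so (R3) holds with $v=0$ whenever $\gamma\ne0$. Therefore
\[
\lim_{\dl\to0}(V_\dl-V)=0\quad\text{if }\gamma\ne0,\qquad\qquad\inf_{\dl>0}(V_\dl-V)\ge c_T\,\sg_0^2\,d^{-3}\quad\text{if }\gamma=0 .
\]
\end{exm}

\begin{exm}[One sensor that is always on]
With the same $U$, $\sg_0$, and cost, consider
\[
dx_t=(\Delta x_t+u_t)\,dt+\sg_0(1+\gamma\sin x_t)\,dW_t,\qquad dY_t=\Big(\int_0^1\la\,x_t(\la)\,d\la\Big)dt+\dl\,dB_t .
\]
For every $\gamma\ne0$, condition (R1) holds, and this one sensor achieves the fully observed value in the limit $\dl\to0$. For $\gamma=0$, no finite number of averages does so.
\end{exm}

\section{Concluding remarks}

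For the stochastic heat equation, the number of sensors needed to approach the fully observed cost is not governed by the number of noise sources. It depends on how the noise varies with the state. Under Assumption \ref{ass:R}, one or two informative averages suffice. For nondegenerate additive noise, no finite number of averages recovers the state.

Our positive results are qualitative. Theorem \ref{thm:con} gives no rate in $\dl$. Each new covariation is estimated from the previous ones, so we expect the convergence to be very slow, and its true order remains open.

Two further questions are left unanswered. For $\sg(\xi)=\xi$ and $g=0$, the observation space of one sensor is spanned by the powers of $\ph_1\xi$. It reveals only the distribution of $\ph_1x_t$ under Lebesgue measure, and we do not know whether one sensor can replace two in this case. We also do not know whether the switch can be dispensed with when the observation noise drives the state under every control value.

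\end{document}
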